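\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problemstatement}{Problem Statement}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Summ}{\mathcal{R}}
\newcommand{\Prot}{\mathcal{P}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Sacc}{S_{\mathrm{acc}}}

\title{Approximating the Environment Memory That a Controller Can Tolerate Is EXPSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the synthesis of controllers, on explicitly given game graphs, against environments that are transducers with boundedly many states. Kupferman, Lustig, Vardi, and Yannakakis introduced this model, and Raju, Ehlers, and Topcu proved the synthesis problem PSPACE-hard. We show that it is EXPSPACE-hard even with an almost maximal gap in the number of states. For every fixed $0<\varepsilon<1/2$, it is EXPSPACE-hard to distinguish two kinds of $n$-vertex reachability games with two actions per player. In the first, one controller wins against all environments with at most $n^{1-\varepsilon}$ states. In the second, some random environment with at most $n^{\varepsilon}$ states lets every controller win with probability at most $2^{-n^{\delta}}$, where $\delta>0$ depends on $\varepsilon$. Hence the least memory bound that no controller tolerates is EXPSPACE-hard to approximate within $n^{1-\varepsilon}$, and this exponent is optimal. If the controller's action set is part of the input, it is also EXPSPACE-hard to tell whether this bound is at most an absolute constant or exceeds any larger fixed constant.
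\end{abstract}

\section{Introduction}

Reactive synthesis asks for a controller that meets a specification whatever its environment does. Often no such controller exists, only because a sufficiently elaborate environment could obstruct it. Think of a delivery robot that shares a warehouse with an automatic cart. A cart that keeps track of the robot may be able to block it forever, while a cart that runs a small program may not. Kupferman, Lustig, Vardi, and Yannakakis~\cite{KLVY} formalized this distinction by requiring the controller to succeed against all \emph{transducers} with $k$ states. Their algorithm takes time doubly exponential in $k$. Raju, Ehlers, and Topcu~\cite{RET21} studied the problem on game graphs and raised the lower bound from NP to PSPACE. This is the best published lower bound for the problem that we know of.

The reduction in~\cite{RET21} depends on the exact value of the bound. It makes the environment spend all of its states early in the play, so that it has to repeat itself afterwards. However, the designer of our robot is unlikely to know the exact size of the cart's program. It would be enough to learn roughly how much environment memory the robot can cope with, and a randomized robot that usually succeeds might be acceptable too. Hardness of the exact problem rules out neither relaxation.

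In this paper, we show that the problem is EXPSPACE-hard even when both relaxations are made at once. Let $\kappa(G)$ be the least $k$ such that no controller wins the game $G$ against all $k$-state environments. If $G$ has $n$ vertices, then $\kappa(G)\le n$ or $\kappa(G)=\infty$. We prove the following.
\begin{itemize}
\item For every fixed $0<\varepsilon<1/2$, distinguishing $\kappa(G)>n^{1-\varepsilon}$ from $\kappa(G)\le n^{\varepsilon}$ is EXPSPACE-hard for reachability games with two actions per player. In the second case, our games admit a distribution on $n^\varepsilon$-state environments against which even randomized controllers win with probability at most $2^{-n^\delta}$, for some $\delta=\delta(\varepsilon)>0$ (Theorem~\ref{thm:main}).
\item There is a constant $k_0$ such that, for every fixed $K\ge k_0$, distinguishing $\kappa(G)>K$ from $\kappa(G)\le k_0$ is EXPSPACE-hard when the controller's action set is part of the input (Theorem~\ref{thm:const}).
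\end{itemize}
A standard knowledge construction solves the exact problem in exponential space, so the class EXPSPACE is best possible. For two actions per player, it also shows that the approximation exponent is best possible (Corollary~\ref{cor:approx}).

In our games, the controller writes out a computation, and the environment may object to it. A small environment can detect errors by fingerprinting at a secret point. The difficulty is to prevent a much larger environment from objecting to a correct computation. For this, the controller may first hold \emph{rehearsals}, during which objections are forbidden. Rehearsals must look like the real computation to every large environment. At the same time, the game graph must verify that none of the exponentially many fingerprinting environments would object to them. We reconcile these demands by a list decoding argument, which lets a graph of polynomial size follow a few secrets without storing any of them.

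Gaps of this shape are known at the level of NP for finding a smallest automaton consistent with a sample, by Pitt and Warmuth~\cite{PW} and, with the tight factor $n^{1-\varepsilon}$, by Chalermsook, Laekhanukit, and Nanongkai~\cite{CLN}. Ehlers~\cite{Ehlers} studied the approximability of smallest winning strategies. These problems ask for one small machine, whereas $\kappa(G)$ concerns all small machines together. In this respect, the closest problem is DFA primality~\cite{KM}, which asks whether an automaton is equivalent to an intersection of smaller ones. Delb, Orlikowski, Sinclair-Banks, Spenner, and W\k{e}grzycki~\cite{DOSSW} recently proved it EXPSPACE-complete. That problem has an exact size bound, with no gap.

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:check} and~\ref{sec:cert} develop the fingerprinting and the list decoding, and Section~\ref{sec:game} combines them into a game. Section~\ref{sec:gap} proves the two lower bounds, Section~\ref{sec:upper} proves their optimality, and Section~\ref{sec:concl} concludes.

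\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. For a tuple $y$ and a set $H$ of coordinates, $y|_H$ is the restriction of $y$ to $H$, listed in increasing order of coordinates. Hardness refers to polynomial-time reductions. Games and transducers are those of~\cite{RET21}.

\begin{definition}[Game]
A game $G=\langle V,\Sigma,\Gamma,E,\iota,F\rangle$ has a finite vertex set $V=V_1\uplus V_2$, an initial vertex $\iota\in V_1$, and a coloring $F:V\to\mathbb N$. The environment $P_1$ has the finite action set $\Sigma$, and the controller $P_2$ has the finite action set $\Gamma$. The transition function $E$, given as a table, maps $V_1\times\Sigma$ to $V_2$ and $V_2\times\Gamma$ to $V_1$.
\end{definition}

Starting at $\iota$, the players alternately choose actions. In a \emph{parity} game, $P_2$ wins if the largest color seen infinitely often is even. A \emph{B\"uchi} game is a parity game with colors $1$ and $2$. In a \emph{reachability} game, $P_2$ wins if color $2$ is seen at all. A strategy maps each finite history of actions to a next action. A randomized strategy is a random choice of a strategy, made independently of the environment. Throughout, $n=|V|$.

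\begin{definition}[Transducer]
A $k$-transducer $T$ has a set $M$ of at most $k$ states, an initial state $\mu_0$, a transition function $\eta:M\times\Gamma\to M$, extended to words as usual, and an output function $\out:M\to\Sigma$. It plays for $P_1$: when the actions of $P_2$ so far form the word $u$, it plays $\out(\eta(\mu_0,u))$.
\end{definition}

A strategy of $P_2$ \emph{beats} $T$ if $P_2$ wins the resulting play. The strategy sees the actions of $T$, but not $T$ itself.

\begin{definition}[Memory threshold]
The number $\kappa(G)$ is the least $k\ge1$ such that no single strategy of $P_2$ beats all $k$-transducers. If there is no such $k$, then $\kappa(G)=\infty$.
\end{definition}

Our games are positionally determined~\cite{EJ}. If $P_2$ wins against unrestricted opponents, then $\kappa(G)=\infty$. Otherwise $P_1$ has a positional winning strategy. This is a transducer with state set $V_1$, so $\kappa(G)\le n$. The problem studied in~\cite{RET21} is to decide, given $G$ and $k$, whether $\kappa(G)>k$. We relax it as follows.

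\begin{problemstatement}[Approximation within a factor $\rho$]
Given $G$, compute a value $\tilde\kappa$ with $\kappa(G)\le\tilde\kappa\le\rho\cdot\kappa(G)$.
\end{problemstatement}

\section{Checking computations with a secret}\label{sec:check}

We first describe an exponentially large family of small automata that jointly verify a computation. Each is determined by a secret, of which it consults one coordinate per step.

\begin{definition}[Checker]
A checker $B$ consists of
\begin{itemize}
\item an alphabet $\Delta$ and a DFA $\Phi$ that accepts a set of nonempty words, called \emph{well-formed};
\item a prime $p$ and a number $m\ge1$; the elements of $\F_p^m$ are called \emph{secrets};
\item a finite set $S$ of states, with an initial state $s_0$ and a subset $\Sacc$;
\item maps $\ind:\Delta\to[m]$ and $\mathrm{step}:S\times\Delta\times\F_p\to S$.
\end{itemize}
For a secret $z$, put $s\cdot_z x=\mathrm{step}(s,x,z_{\ind(x)})$ and extend this notation to words. The secret $z$ \emph{accepts} $w$ if $s_0\cdot_z w\in\Sacc$. The size of $B$ is $|B|=|\Delta|+|\Phi|+p+m+|S|$, where $|\Phi|$ is the number of states of $\Phi$.
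\end{definition}

For the rest of the paper, fix a deterministic one-tape machine $\mathcal M$ that decides an EXPSPACE-complete language in exponential space. It suffices to consider inputs $\xi$ of length $r\ge2$. Configurations are words of length $2^h>r$ over a fixed alphabet $\Theta$, where $h$ is a polynomial in $r$ and the control state is attached to the scanned symbol. A fixed map $f:\Theta^3\to\Theta$ gives the next content of a cell from that of the cell and its two neighbors. Missing neighbors count as blanks, and a halting configuration is its own successor.

\begin{lemma}\label{lem:checker}
Given $\xi$ and a prime $p>|\Theta|$, one can construct, in time polynomial in $r$ and $p$, a checker over $\F_p$ with the following properties.
\begin{enumerate}
\item[(a)] $|S|=O(p^7)$, with an absolute implied constant.
\item[(b)] If $\mathcal M$ accepts $\xi$, then some well-formed word is accepted by all secrets.
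\item[(c)] If $\mathcal M$ rejects $\xi$, then every well-formed word is rejected by some secret. If moreover $p>2h$, then it is accepted by at most a $2^{-r}$ fraction of the secrets.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\Theta$ with a subset of $\F_p$, and let $m=rh$. A well-formed word consists of $r$ \emph{transcripts}. A transcript is a nonempty sequence of \emph{rows}, and a row is a nonempty sequence of \emph{records}. Two separator letters mark the ends of rows and transcripts. A record $(\alpha,\beta,\theta)$ in the $j$-th transcript is the word of $h+1$ letters
\[
(j,1,\alpha_1,\beta_1)\cdots(j,h,\alpha_h,\beta_h)\;\theta .
\]
Here $\alpha,\beta\in\{0,1\}^h$ are numbers, written least significant bit first, and $\theta=(\theta^-,\theta^0,\theta^+)\in\Theta^3$. The \emph{content} of a row is its sequence of symbols $\theta^0$. Well-formedness further requires the following.
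\begin{itemize}
\item In every record, $\beta=\alpha+1\bmod 2^h$.
\item In every row, the first record has $\alpha=0$, and a record has $\alpha=2^h-1$ exactly if it is the last.
\item The symbols $\theta^-$ and $\theta^+$ equal the symbols $\theta^0$ of the previous and the next record of the row, and are blank where there is no such record.
\item In every transcript, the content of the first row is the initial configuration on $\xi$, up to the number of trailing blanks, and the content of the last row contains the accepting state.
\end{itemize}
A DFA $\Phi$ of polynomial size checks these conditions.

Let $\ind(j,i,\alpha_i,\beta_i)=(j-1)h+i$. The other letters ignore the secret. Thus each transcript has its own $h$ coordinates, which we call $\zeta_1,\dots,\zeta_h$. Write $\zeta^\alpha=\prod_{i:\alpha_i=1}\zeta_i$. For all consecutive records $(\alpha,\beta,\theta)$, $(\alpha',\beta',\theta')$ of a row, and all consecutive rows $\varrho,\varrho'$ of a transcript, the checker tests
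\[
\sum_{i=1}^h\beta_i\zeta_i=\sum_{i=1}^h\alpha'_i\zeta_i,
\qquad\qquad
\sum_{(\alpha,\beta,\theta)\in\varrho}f(\theta)\,\zeta^\alpha=\sum_{(\alpha,\beta,\theta)\in\varrho'}\theta^0\,\zeta^\alpha .
\]
It accepts if no test fails. Each kind of test needs three registers over $\F_p$, for the two sides of the current test and the left side of the next one. One more register accumulates $\zeta^\alpha$. With a constant number of flags, this gives (a). For (b), write the accepting computation $r$ times.

For (c), suppose that all tests of some transcript hold as identities of polynomials in $\zeta$. By the tests of the first kind, each row runs through $\alpha=0,\dots,2^h-1$ in order. By comparing coefficients in those of the second kind, each row after the first holds the successor of the preceding configuration. So $\mathcal M$ accepts $\xi$.

Hence, if $\mathcal M$ rejects $\xi$, every transcript has a test whose two sides differ by a nonzero multilinear polynomial. Such a polynomial is nonzero somewhere on $\F_p^h$. Having degree at most $h$, it vanishes on at most an $h/p$ fraction of $\F_p^h$~\cite{Schwartz}. The transcripts use disjoint coordinates, so the fraction of accepting secrets is at most $(h/p)^r$.
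\end{proof}

Comparing successive configurations by fingerprints is a classical technique; see Lipton~\cite{Lipton}.

\section{Certificates for short lists}\label{sec:cert}

Fix a checker $B$ and a constant $C\ge1$. From here on, the degree of a polynomial bound may depend on $C$. We show that if every small group of coordinates is confined to a short list of values, then acceptance by all remaining secrets can be certified with polynomially many states.

A \emph{query} is a set $W\subseteq[m]$ with $1\le|W|\le C$. A \emph{symbol} is a letter of $\Delta$ or a query, and $X$ is the set of symbols. Queries do not affect the checker: $s\cdot_zW=s$. A \emph{label} is an element of $\Lambda=\bigcup_{i=1}^C\F_p^i$, and a \emph{list} is a set of at most $C$ labels. For a symbol $x$ and a list $L$, a secret $z$ \emph{survives} $(x,L)$ if $x\in\Delta$, or if $x$ is a query and $z|_x\in L$.

\begin{definition}[Summary]
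A summary is a pair $(H,P)$ with $H\subseteq[m]$, $|H|\le5C$, $P\subseteq S\times\F_p^H$, and $|P|\le C^2$. It stands for the set
\[
\{(s,z)\in S\times\F_p^m:(s,z|_H)\in P\}.
\]
It is \emph{accepting} if all states occurring in $P$ lie in $\Sacc$. For summaries $R$ and $R'$, write $R\xrightarrow{x,L}R'$ if $(s\cdot_zx,z)\in R'$ whenever $(s,z)\in R$ and $z$ survives $(x,L)$.
\end{definition}

Let $\Summ$ be the set of summaries, and let $R_0$ be the summary with $H=\emptyset$ that stands for $\{s_0\}\times\F_p^m$. The sets $X$, $\Lambda$, and $\Summ$ have size polynomial in $|B|$. The condition $R\xrightarrow{x,L}R'$ involves at most $11C$ coordinates of $z$, so it can be decided in polynomial time by enumeration.

\begin{definition}[Certificate]
A certificate for $(x_1,L_1),\dots,(x_N,L_N)$ is a sequence $R_1,\dots,R_N$ of summaries such that $R_{i-1}\xrightarrow{x_i,L_i}R_i$ for all $i\in[N]$ and $R_N$ is accepting.
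\end{definition}

By induction along a certificate, we obtain:
\begin{equation}\label{eq:sound}
\text{if a certificate exists and $z$ survives every $(x_i,L_i)$, then }s_0\cdot_zx_1\cdots x_N\in\Sacc .
\end{equation}
To guarantee that certificates exist, we insert queries between the letters. Let $\mathbf q$ be a word that contains every query once, in nondecreasing order of largest elements. For $w=w_1\cdots w_\ell\in\Delta^+$, put $\widehat w=\mathbf q\,w_1\,\mathbf q\,w_2\cdots\mathbf q\,w_\ell$.

\begin{lemma}\label{lem:cert}
Suppose that all secrets accept $w$, and write $\widehat w=x_1\cdots x_N$. Then $(x_1,L_1),\dots,(x_N,L_N)$ has a certificate for every choice of lists $L_1,\dots,L_N$.
\end{lemma}

\begin{proof}
A set $H$ of coordinates \emph{separates} a set $Y$ of tuples if restriction to $H$ is injective on $Y$. If $H$ separates $Y$ and $|Y|\le c$, where $c\ge1$, then so does a subset of $H$ of size at most $c-1$. Indeed, start with the empty set, and while two tuples have the same restriction, add a coordinate of $H$ on which they differ. Each step increases the number of distinct restrictions.

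\smallskip\noindent\emph{Decoding one copy of $\mathbf q$.}
Fix $t\in[\ell]$. For $i=0,\dots,m$, we define a set $Y_{t,i}\subseteq\F_p^i$ of size at most $C$, and a set $U_{t,i}\subseteq[i]$ of size at most $C-1$ that separates it. Let $Y_{t,0}$ consist of the empty tuple, and let $U_{t,0}=\emptyset$. For $i\ge1$, consider the query $W_{t,i}=U_{t,i-1}\cup\{i\}$. Let $L_{t,i}$ be the list attached to it in the $t$-th copy of $\mathbf q$, and put
\[
Y_{t,i}=\{y\in Y_{t,i-1}\times\F_p:\ y|_{W_{t,i}}\in L_{t,i}\}.
\]
Since $W_{t,i}$ separates $Y_{t,i-1}\times\F_p$, we have $|Y_{t,i}|\le|L_{t,i}|\le C$. Choose $U_{t,i}\subseteq W_{t,i}$ of size at most $C-1$ that separates $Y_{t,i}$.

\smallskip\noindent\emph{Linking the copies.}
Put $Y_t=Y_{t,m}$, $Y_{\ell+1}=\emptyset$, and $Z_t=Y_1\cap\dots\cap Y_t$. For $t\in[\ell]$, choose $I_t\subseteq[m]$ of size at most $2C$ that contains $\ind(w_t)$ and separates $Z_t\cup Y_{t+1}$. Let $I_0=\emptyset$ and $s_t(y)=s_0\cdot_yw_1\cdots w_t$. Define $A_0=R_0$ and, for $t\in[\ell]$ and $0\le i\le m$,
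\begin{align*}
A_t&=\{(s_t(y),z):\ y\in Z_t,\ z|_{I_t}=y|_{I_t}\},\\
H_{t,i}&=U_{t,i}\cup\bigl((I_{t-1}\cup I_t)\cap[i]\bigr),\\
D_{t,i}&=\{(s,z)\in A_{t-1}:\ z\text{ agrees on }H_{t,i}\text{ with some }y\in Y_{t,i}\}.
\end{align*}
These sets are given by summaries. The set $A_t$ needs at most $2C$ coordinates and $C$ tuples. The set $D_{t,i}$ needs the at most $5C$ coordinates in $I_{t-1}\cup H_{t,i}$. Each of its tuples is determined by a tuple of $A_{t-1}$ and an element of $Y_{t,i}$, so there are at most $C^2$. Note that $D_{t,0}=A_{t-1}$.

\begin{description}
\item[Claim 1:] $D_{t,i-1}\xrightarrow{W_{t,i},L_{t,i}}D_{t,i}$ for all $i\in[m]$.
\item[Claim 2:] $D_{t,m}\xrightarrow{w_t,L}A_t$ for every list $L$.
\end{description}

\noindent\textbf{Proof of Claim 1:}
Let $(s,z)\in D_{t,i-1}$ with $z|_{W_{t,i}}\in L_{t,i}$. Take $y\in Y_{t,i-1}$ that agrees with $z$ on $H_{t,i-1}$. Then $y'=(y,z_i)$ agrees with $z$ on $H_{t,i-1}\cup\{i\}$. This set contains $W_{t,i}$, so $y'\in Y_{t,i}$. It also contains $H_{t,i}$, so $(s,z)\in D_{t,i}$.

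\smallskip\noindent\textbf{Proof of Claim 2:}
Let $(s,z)\in D_{t,m}$, and take $y\in Y_t$ that agrees with $z$ on $I_{t-1}\cup I_t$. We first show that $y\in Z_t$ and $s=s_{t-1}(y)$. This is immediate for $t=1$. For $t>1$, membership of $(s,z)$ in $A_{t-1}$ gives some $y'\in Z_{t-1}$ that agrees with $z$ on $I_{t-1}$ and satisfies $s=s_{t-1}(y')$. Since $I_{t-1}$ separates $Z_{t-1}\cup Y_t$, we get $y'=y$, as required. Finally, $\ind(w_t)\in I_t$ gives $s\cdot_zw_t=s_t(y)$, so $(s\cdot_zw_t,z)\in A_t$.

\smallskip
The queries $W_{t,1},\dots,W_{t,m}$ have largest elements $1,\dots,m$, so they occur in $\mathbf q$ in this order. Apply Claim~1 at these queries. At every other query keep the summary unchanged, which is always allowed. Then apply Claim~2 at $w_t$. This leads from $A_{t-1}$ to $A_t$. The last summary $A_\ell$ is accepting because all secrets accept $w$.
\end{proof}

The fact about separating sets is a form of Bondy's theorem~\cite{Bondy}. Growing a list of candidates one coordinate at a time is familiar from Goldreich--Levin decoding~\cite{GL}. Here the candidates are too long for a summary to hold, and the separating sets serve as their temporary names.

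\section{Games with rehearsals}\label{sec:game}

The controller will write each symbol as a block of actions. A block can be shortened in many ways, each of which conveys a list and a summary. We want the controller to be able to convey any summary without the environment noticing, although the environment may dictate the list.

\begin{definition}[Block code]
A block code over $\Gamma$ consists of an \emph{end word}, a \emph{full block} $g_x$ for each symbol $x$, and finitely many \emph{short blocks}. Each short block carries one triple $(x,L,R)$ of a symbol, a list, and a summary. These \emph{code words} are nonempty and distinct, and none is a prefix of another.

The code is \emph{$K$-opaque} if for every $K$-transducer, every state $\mu$ of it, and every symbol $x$, there is a list $L$ with the following property: for every $R\in\Summ$, some short block $g$ carrying $(x,L,R)$ satisfies $\eta(\mu,g)=\eta(\mu,g_x)$.
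\end{definition}

Fix a block code. A \emph{session} is a nonempty sequence of blocks followed by the end word. Two kinds of session are legal.
\begin{itemize}
\item A \emph{rehearsal} has only short blocks. If they carry $(x_1,L_1,R_1),\dots,(x_N,L_N,R_N)$, then $R_1,\dots,R_N$ must be a certificate for $(x_1,L_1),\dots,(x_N,L_N)$.
\item A \emph{final session} has only full blocks. Deleting the queries from its sequence of symbols must leave a well-formed word, called its \emph{text}.
\end{itemize}
Let $\Prot\subseteq\Gamma^*$ be the set of words made of any number of rehearsals followed by one final session. No word of $\Prot$ is a proper prefix of another.

The game $G$ has $\Sigma=\{0,1\}$, where $1$ is the objection. Suppose that $P_1$ is to move, the play is undecided, and the actions of $P_2$ so far form the word $u$.
\begin{enumerate}
\item If $u$ is a proper prefix of a word of $\Prot$, then action $0$ continues the play and action $1$ makes $P_2$ win.
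\item If $u\in\Prot$, then action $0$ makes $P_2$ win and action $1$ makes $P_1$ win.
\item Otherwise $P_1$ wins.
\end{enumerate}
Plays that are never decided are won by $P_1$.

To bound the size of $G$, suppose that the code has a \emph{parser} with $D$ states. By this we mean a deterministic automaton that reads a code word and reports, on the last transition, whether it is the end word, a full block, or a short block, together with its symbol or triple. Its transitions may be undefined on other inputs. A DFA for $\Prot$ runs the parser repeatedly and also stores the current summary, or the current state of $\Phi$, or the fact that a session has just begun. With an accepting and a rejecting state, it has at most $\nu D$ states, where
\[
\nu=|\Summ|+|\Phi|+3 .
\]
The game has one vertex of each player per DFA state, and an absorbing cycle of two vertices for each outcome. Thus it has at most $2\nu D+4$ vertices, and it is computable from $B$ and the parser in polynomial time. The cycle in which $P_2$ wins has color $2$, and all other vertices have color $1$. The reachability, B\"uchi, and parity conditions coincide on $G$.

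\begin{lemma}\label{lem:yes}
If the code is $K$-opaque and some well-formed word is accepted by all secrets, then $\kappa(G)>K$.
\end{lemma}

\begin{proof}
Let $w$ be such a word, and let $g$ be the final session with symbols $\widehat w=x_1\cdots x_N$.

\begin{description}
\item[Claim 1:] For every $K$-transducer and every state $\mu$ of it, some rehearsal $\tau$ satisfies $\eta(\mu,\tau)=\eta(\mu,g)$.
\item[Claim 2:] There is a concatenation $u$ of rehearsals that \emph{exhausts} every $K$-transducer. This means that for every concatenation $u'$ of rehearsals, $\eta(\mu_0,uu')$ is also reached from $\mu_0$ on some prefix of $u$.
\end{description}

\noindent\textbf{Proof of Claim 1:}
Apply opacity to the symbol $x_i$ and the state $\eta(\mu,g_{x_1}\cdots g_{x_{i-1}})$ to obtain a list $L_i$. For these lists, Lemma~\ref{lem:cert} gives a certificate $R_1,\dots,R_N$. Replace each $g_{x_i}$ by the short block carrying $(x_i,L_i,R_i)$ that opacity provides. The result is a rehearsal, and the state after each block is unchanged.

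\smallskip\noindent\textbf{Proof of Claim 2:}
If $u$ does not exhaust a transducer, then appending suitable rehearsals makes its run visit a new state. This can happen at most $K$ times. Once a transducer is exhausted, it stays exhausted when further rehearsals are appended. Up to renaming states, there are finitely many $K$-transducers, so we can treat them one after another.

\smallskip
Let $P_2$ play $ug$, and consider any $K$-transducer. If it objects on a proper prefix of $ug$, then $P_2$ wins by rule~1. Otherwise, all states reached on prefixes of $u$ have output $0$. By Claim~1, $\eta(\mu_0,ug)=\eta(\mu_0,u\tau)$ for some rehearsal $\tau$. By Claim~2, this state is reached on a prefix of $u$. So its output is $0$, and $P_2$ wins by rule~2.
\end{proof}

For the converse, we describe the environments that object only to errors they have found.

\begin{definition}[Auditor]
An auditor for a secret $z$ is a transducer that behaves as follows on sequences of code words. It keeps a state $s\in S$, initially $s_0$, and it is initially \emph{awake}. A block with symbol $x$ replaces $s$ by $s\cdot_zx$. A block puts the auditor to sleep exactly if it is short and carries a triple $(x,L,R)$ such that $z$ does not survive $(x,L)$. On completing an end word, the auditor raises an alarm if it is awake and $s\notin\Sacc$. Otherwise it resets $s$ to $s_0$ and wakes up. It outputs $0$ before the alarm and $1$ from then on.
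\end{definition}

\begin{lemma}\label{lem:no}
Let $\sigma$ be a strategy of $P_2$ that beats some auditor. There is a well-formed word $w$, depending only on $\sigma$, such that $\sigma$ beats an auditor for $z$ only if $z$ accepts $w$.
\end{lemma}

\begin{proof}
Let $\gamma\in\Gamma^\omega$ be the sequence that $\sigma$ plays if $P_1$ always plays $0$. By~\eqref{eq:sound}, an auditor that is awake at the end of a rehearsal has $s\in\Sacc$. So no auditor objects on a proper prefix of a word of $\Prot$. Consequently, $\sigma$ follows $\gamma$ against every auditor until the play is decided, and it can win only by rule~2. Thus $\gamma$ has a prefix in $\Prot$, which is unique. Let $w$ be the text of its final session. An auditor for $z$ is awake throughout this session, so it objects unless $z$ accepts $w$.
\end{proof}

An action that loses when played early and wins when played late is the \emph{exit} action of Raju, Ehlers, and Topcu~\cite{RET20}; a variant appears in~\cite{RET21}. Treating all small machines in turn, as in Claim~2, is a standard device in the theory of experiments on automata that began with Moore~\cite{Moore}.

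\section{Games against adversaries with spare memory}\label{sec:gap}

It remains to construct codes that are opaque to large transducers and yet have small auditors. We begin with $\Gamma=\{0,1\}$. Blocks will be long runs of zeros, and the number of missing zeros will encode both the list and the summary.

Let $b=\lceil\log_2(|X|+1)\rceil$. Choose distinct words of length $b$: one word $\langle x\rangle$ for each symbol $x$, and one as the end word. Let $Q$ be the least integer such that
\[
Q\ge2^{b+3}(\nu+|S|)\qquad\text{and}\qquad (Q,2Q]\text{ contains at least }|\Lambda|\text{ primes}.
\]
By the prime number theorem, $Q$ is polynomial in $|B|$. Assign distinct primes $q_\lambda\in(Q,2Q]$ to the labels $\lambda$. Choose a prime $\pi$ with $|\Summ|<\pi\le2|\Summ|$, so that $\pi\le Q$, and fix a map from $\{1,\dots,\pi-1\}$ onto $\Summ$. All these choices can be made in polynomial time. Put
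\[
K=Q^C,\qquad J=Q^{C+1}.
\]
For $1\le d\le J$, let $L(d)=\{\lambda:q_\lambda\text{ divides }d\}$. This is a list, because any $C+1$ of the primes $q_\lambda$ have product greater than $J$. Let $R(d)$ be the summary assigned to the least significant nonzero digit of $d$ in base $\pi$. The full block of $x$ is $\langle x\rangle0^J1$. For $1\le d\le J$, the word $\langle x\rangle0^{J-d}1$ is a short block carrying $(x,L(d),R(d))$.

\begin{lemma}\label{lem:binary}
This code is $Q^C$-opaque, every secret has an auditor with at most $Q^2$ states, and $G$ has at most $Q^{C+2}$ vertices.
\end{lemma}

\begin{proof}
Fix a $K$-transducer, a state $\mu$, and a symbol $x$. By the pigeonhole principle, there is $c\in[K]$ such that
\[
\eta(\mu,\langle x\rangle0^{j+c})=\eta(\mu,\langle x\rangle0^j)\qquad\text{for all }j\ge K.
\]
Consider $d=ce$ with $1\le e<\pi$. Then $d\le K(Q-1)=J-K$, so $\langle x\rangle0^{J-d}1$ and the full block lead from $\mu$ to the same state. Every $q_\lambda$ exceeds $e$, so $L(d)=L(c)$. Write $c=\pi^vc'$ with $\pi\nmid c'$. The least significant nonzero digit of $d$ is $c'e\bmod\pi$, which takes every nonzero value as $e$ varies. So $R(d)$ ranges over all of $\Summ$. This proves opacity, with the list $L(c)$.

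The auditor for $z$ has $z$ built into its transition function. After reading $\langle W\rangle$ for a query $W$, it counts zeros modulo $q_\lambda$, where $\lambda=z|_W$. At the closing $1$, it falls asleep unless the count is congruent to $J$. A full block passes this test. A short block passes exactly if $q_\lambda\mid d$, that is, if $z|_W\in L(d)$. Besides $s$ and the sleep bit, the auditor stores either fewer than $b$ bits of a code word, or a symbol and a residue below $2Q$. Including the alarm state, it has at most
\[
2|S|\cdot2^b(1+2Q)+1\le2^{b+3}|S|\,Q\le Q^2
\]
states.

A parser stores either fewer than $b$ bits, or a symbol and a number of zeros between $0$ and $J$. So $D\le2^b(J+2)\le2^{b+1}J$, and $G$ has at most $2\nu D+4\le2^{b+3}\nu J\le QJ$ vertices.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $0<\varepsilon<1/2$ there is $\delta>0$ such that it is EXPSPACE-hard to distinguish the following two cases, given a reachability game $G$ with $n$ vertices and $\Sigma=\Gamma=\{0,1\}$.
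\begin{enumerate}
\item[(a)] One strategy of $P_2$ beats all transducers with at most $n^{1-\varepsilon}$ states. That is, $\kappa(G)>n^{1-\varepsilon}$.
\item[(b)] There is a distribution on transducers with at most $n^\varepsilon$ states against which every randomized strategy of $P_2$ wins with probability at most $2^{-n^\delta}$. In particular, $\kappa(G)\le n^\varepsilon$.
\end{enumerate}
The same holds for B\"uchi and parity games.
\end{theorem}

\begin{proof}
Let $C=\lceil2/\varepsilon\rceil$. Given an input $\xi$ of $\mathcal M$, apply Lemma~\ref{lem:checker} with the least prime $p>\max(2h,|\Theta|)$. Build $G$ from the code above, and add unreachable vertices until $n=Q^{C+2}$. This takes time polynomial in $r=|\xi|$. In particular, $n^\delta\le r$ for some $\delta>0$ that depends only on $\varepsilon$. By the choice of $C$,
\[
Q^2=n^{2/(C+2)}\le n^\varepsilon,\qquad Q^C=n^{1-2/(C+2)}\ge n^{1-\varepsilon}.
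\]

If $\mathcal M$ accepts $\xi$, then Lemmas~\ref{lem:checker}(b), \ref{lem:yes}, and~\ref{lem:binary} give $\kappa(G)>Q^C$. So (a) holds.

If $\mathcal M$ rejects $\xi$, draw a secret uniformly at random and use its auditor from Lemma~\ref{lem:binary}. By Lemmas~\ref{lem:no} and~\ref{lem:checker}(c), each deterministic strategy wins with probability at most $2^{-r}\le2^{-n^\delta}$. Averaging gives the same bound for randomized strategies. So (b) holds.
\end{proof}

If the controller has many actions, then an action can state its own position within a block. Auditors then need no counters, and their size becomes constant.

\begin{theorem}\label{thm:const}
There is a constant $k_0$ such that, for every fixed $K\ge k_0$, it is EXPSPACE-hard to distinguish $\kappa(G)>K$ from $\kappa(G)\le k_0$. Here $G$ is a reachability game with $\Sigma=\{0,1\}$ whose action set $\Gamma$ is part of the input.
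\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:checker} with the least prime $p>|\Theta|$. Then $4|S|+1$ is at most a constant $k_0$ that depends on neither $\xi$ nor $K$. Let $C=K$. The set $\Lambda$ now has constant size, and we fix a linear order on it.

Let $\mathcal O$ consist of all $(C+1)$-element subsets of $\Lambda$ and all summaries, in some fixed order. Put
\[
\Gamma=\{\mathsf{end}\}\uplus X\uplus\bigl(X\times\mathcal O\times\{0,\dots,K\}\bigr).
\]
The end word is $\mathsf{end}$. For a symbol $x$ and $o\in\mathcal O$, the \emph{segment} of $o$ is $(x,o,0)(x,o,1)\cdots(x,o,K)$. The full block $g_x$ consists of the segments of all $o\in\mathcal O$, followed by the action $x$. For $0\le i<j\le K$, the \emph{$(i,j)$-cut} of a segment deletes the actions numbered $i,\dots,j-1$.

A short block arises from $g_x$ by making one cut in the segment of every subset, and one cut in the segment of exactly one summary $R$. An $(i,j)$-cut in the segment of $\{\lambda_0<\dots<\lambda_C\}$ \emph{eliminates} $\lambda_e$ if $i$ and $j$ differ in binary digit $e$. Let $L$ be the set of labels that no cut eliminates. Since $K<2^{C+1}$, every set of $C+1$ labels has an eliminated member, so $|L|\le C$. The block carries $(x,L,R)$. Each code word ends at its only action from $X\cup\{\mathsf{end}\}$, and a block determines its cuts. So this is a block code.

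To see that it is $K$-opaque, run a $K$-transducer on $g_x$ from any state. In each segment, two of the $K+1$ actions, numbered $i<j$, are read in the same state. The $(i,j)$-cut then preserves the state at the end of the segment. Make these cuts in the segments of all subsets, which fixes $L$. Any summary $R$ can now be conveyed by also making the cut in its segment.

A parser stores the last action read, whether the current segment has been cut, the labels eliminated so far, and the summary whose segment has been cut, if any. Since $|\Lambda|$ is constant, it has polynomially many states. Thus $G$ is computable in polynomial time.

The auditor for $z$ stores $s$, the sleep bit, and one more bit $a$, initially $0$. On an action $x\in X$ it updates $s$, and on $\mathsf{end}$ it acts as the definition prescribes. Suppose that it reads $(W,o,j)$, where $W$ is a query, $o=\{\lambda_0<\dots<\lambda_C\}$, and $z|_W=\lambda_e$. It falls asleep if $a$ differs from digit $e$ of $j$. It then sets $a$ to digit $e$ of $j+1$ if $j<K$, and to $0$ if $j=K$. It ignores all other actions. No cut deletes the action numbered $K$, so $a=0$ at the start of every segment. Hence a mismatch occurs exactly at a cut that eliminates $z|_W$. This is an auditor with $4|S|+1\le k_0$ states.

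If $\mathcal M$ accepts $\xi$, then $\kappa(G)>K$ by Lemmas~\ref{lem:checker}(b) and~\ref{lem:yes}. Otherwise, Lemmas~\ref{lem:checker}(c) and~\ref{lem:no} show that no strategy beats all these auditors, so $\kappa(G)\le k_0$.
\end{proof}

\section{Optimality of the gap}\label{sec:upper}

To show that the lower bounds are tight, we analyze the space needed to track the transducers consistent with a play. Such tracking is the usual knowledge construction for games with hidden information~\cite{Reif}; compare the doubly exponential time bound of~\cite{KLVY}.

\begin{theorem}\label{thm:upper}
For a reachability, B\"uchi, or parity game $G$, one can decide whether $\kappa(G)>k$ in space polynomial in $|G|$ and $N=k\,|\Sigma|^kk^{k|\Gamma|}$. In particular, this problem is in EXPSPACE.
\end{theorem}

\begin{proof}
Reachability reduces to parity by redirecting target vertices to a winning sink, so let $G$ be a parity game. Let $\mathcal T$ be the set of the $N$ transducers with state set $[k]$. For $Z\subseteq\mathcal T$, let $Z_a$ consist of the members whose initial state has output $a$. Let $Z_{a,b}$ arise from $Z_a$ by moving each initial state along the action $b$.

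Consider the game on positions $(v,Z)$, with $v\in V_1$ and $Z\ne\emptyset$, that starts at $(\iota,\mathcal T)$. Player $P_1$ picks $a$ with $Z_a\neq\emptyset$, player $P_2$ picks $b$, and the play moves to $(E(E(v,a),b),Z_{a,b})$. The winner is determined as in $G$. A sequence of actions is possible exactly if each of its prefixes is consistent with a member of $\mathcal T$. Since $\mathcal T$ is finite, this means that one member is consistent with the whole sequence. So $P_2$ wins this game exactly if $\kappa(G)>k$.

Call a position \emph{branching} if $P_1$ has at least two choices there. At other positions, $P_2$ alone steers the play. Thus a position is winning for $P_2$ exactly if a possibly empty path through non-branching positions leads from it to one of the following:
\begin{itemize}
\item a cycle of non-branching positions along which the largest color is even;
\item a branching position at which every choice $a$ has a reply $b$ that leads to a winning position.
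\end{itemize}
Positions have $O(N+\log n)$ bits. So, apart from the recursive calls in the second case, Savitch's algorithm~\cite{Savitch} tests these conditions in space polynomial in $|G|$ and $N$. The size of $Z$ never grows, and it drops on leaving a branching position. Hence the recursion has depth at most $N$, which gives the space bound.

Finally, $\kappa(G)\le n$ or $\kappa(G)=\infty$, so $k$ can be replaced by $\min(k,n)$. Then $N$ is at most exponential in a polynomial of $|G|$.
\end{proof}

\begin{corollary}\label{cor:approx}
Consider reachability, B\"uchi, or parity games with two actions per player.
\begin{enumerate}
\item[(a)] For every fixed $0<\varepsilon<1$, approximating $\kappa$ within $n^{1-\varepsilon}$ is EXPSPACE-hard.
\item[(b)] Let $g(n)\in[n]$ be computable in time polynomial in $n$, with $g(n)=n^{o(1)}$. Then $\kappa$ can be approximated within $n/g(n)$ in space $2^{n^{o(1)}}$, and this task is not EXPSPACE-hard.
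\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:main} with $\varepsilon/2$. An approximation exceeds $n^{1-\varepsilon/2}$ in the first case of the theorem. In the second case, it is at most $n^{1-\varepsilon}n^{\varepsilon/2}=n^{1-\varepsilon/2}$.

For (b), solve $G$ as an ordinary game in polynomial space, and output $\infty$ if $P_2$ wins. Otherwise apply Theorem~\ref{thm:upper} for $k=1,\dots,g(n)$, where $N\le k(2k^2)^k=2^{n^{o(1)}}$. Output $\kappa(G)$ if it is at most $g(n)$, and output $n$ otherwise. If this task were EXPSPACE-hard, every language in EXPSPACE could be decided in space $O(2^r)$ on inputs of length $r$. This contradicts the space hierarchy theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}

We strengthened the PSPACE lower bound of Raju, Ehlers, and Topcu to EXPSPACE-hardness with a gap between $n^\varepsilon$ and $n^{1-\varepsilon}$ environment states. The result holds with two actions per player, and with a simultaneous gap between winning surely and winning with probability $2^{-n^\delta}$. Since PSPACE differs from EXPSPACE, no polynomial-space algorithm approximates the memory threshold within $n^{1-\varepsilon}$. This conclusion needs no complexity assumption.

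In the worst case, then, neither a generous margin in the memory bound nor randomization lowers the complexity of the problem. This adds weight to structural restrictions such as $k$-transducer liveness~\cite{RET21}, under which probing the environment is always safe. Two questions remain. Theorem~\ref{thm:const} needs $K$ to be fixed, and we do not know whether it extends to $K=n^{1-\varepsilon}$. Also, our games rely on the controller losing when it stalls forever, so they do not settle the corresponding question for safety objectives.

\end{document}
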